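# A near-linear-time approximation scheme for flow interdiction in a directed planar graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the flow interdiction problem, one deletes arcs of total cost at most $B$ so as to minimize the maximum $st$-flow. For directed planar graphs with one source and one sink, we give a deterministic algorithm that runs in $\varepsilon^{-O(1)}\,n\operatorname{polylog} n$ time. It spends at most $(1+\varepsilon)B$ and leaves at most $1+\varepsilon$ times the flow left by the best deletion of cost at most $B$. Neither error can be removed in near-linear time unless negative triangles in dense graphs can be detected in near-quadratic time. The algorithm uses a maximum flow to bound how far an optimal cut winds around the source, and assembles a cut from $\varepsilon^{-O(1)}$ nearly shortest paths in the dual.

## 1 Introduction

In the *flow interdiction problem* we are given a network with a source $s$ and a sink $t$, in which each arc has a capacity and a deletion cost. We seek a set of arcs of total cost at most $B$ whose deletion makes the maximum flow as small as possible. We write $\mathrm{val}(F)$ for the maximum flow value after deleting $F$, and $\mathrm{OPT}$ for the optimum. With unit costs and $B=k$, this is the problem of finding the *$k$ most vital arcs*.

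Interdiction is the question from which the study of planar flows grew. Harris and Ross [13] computed a minimum cut of a planar railway network because they wanted to know where to disrupt it (see Schrijver [23]). A minimum cut is the cheapest way to stop all traffic, and Borradaile and Klein [6] find one in a directed planar graph in $O(n\log n)$ time. When the budget does not suffice to stop all traffic, the problem is weakly NP-hard, and the planar algorithms known to us take at least quadratic time. We give a near-linear approximation scheme. Throughout, capacities and costs are nonnegative and there is one source and one sink.

**Theorem 1.1 (Interdiction).** *Given a directed planar graph with $n$ arcs, a budget $B>0$ and $0<\varepsilon\le1$, a deterministic algorithm finds a set $F$ of cost at most $(1+\varepsilon)B$ with $\mathrm{val}(F)\le(1+\varepsilon)\mathrm{OPT}$ in $\varepsilon^{-O(1)}\,n\log^4 n\log\log n$ time.*

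Taking $\varepsilon<1/k$ gives a $(1+\varepsilon)$-approximation for the $k$ most vital arcs that deletes at most $k$ arcs.

Theorem 1.1 follows from a result about cuts under several budgets. Suppose that each arc can be cut in one or more ways, called *options*, and that each option consumes given amounts of $r$ resources.

**Theorem 1.2 (Budgeted Cuts).** *Fix $r$. Given a directed planar graph with $n$ options in total, $r$ positive budgets and $0<\varepsilon\le 1$, a deterministic algorithm does one of the following in $\varepsilon^{-O(r)}\,n\log^4 n$ time:*

- *it finds an $st$-cut, and options for its arcs, that exceed no budget by more than a factor $1+\varepsilon$; or*
- *it correctly reports that no cut and choice of options meets all the budgets.*

We also give a subquadratic exact algorithm for small budgets, and show what stands in the way of a near-linear one.

**Theorem 1.3 (Exact Interdiction).**

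1. *If the costs and $B\ge1$ are integers, interdiction in a directed planar graph can be solved exactly in $O(Bn^{3/2}\log n)$ time.*
2. *Computing the minimum weight of a triangle in a complete tripartite graph with $N$ vertices per part and integer weights reduces, in $O(N^2)$ time, to computing $\mathrm{OPT}$ for the $17$ most vital arcs of a directed planar graph with $O(N^2)$ arcs. Deciding whether that weight is at most a given threshold reduces likewise to planar interdiction with a strict budget and any approximation factor below $18/17$.*

Finally, any particular small attack can be evaluated exactly and quickly.

**Theorem 1.4 (Evaluation).** *For a directed planar graph with $n$ arcs, fixed $s$ and $t$, and $1\le k\le n$, one can build in polynomial time a data structure of size $(kn)^{1+o(1)}$ for the following queries. Given at most $k$ arcs and lowered capacities for them, return the exact maximum flow value. A query takes $O(k^5+k^3\log^3 n)$ time.*

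Arithmetic operations, including rounding, are counted at unit cost.

## 2 Interdiction algorithms

In general graphs, interdiction is strongly NP-hard [22, 27]. Chestnut and Zenklusen [9] showed that an $n^{o(1)}$-approximation would yield one for the densest $k$-subgraph problem. Papadimitriou and Yannakakis [21] showed that minimum $st$-cut with two objectives has no fully polynomial approximation scheme unless P = NP.

Burch et al. [7] gave a Lagrangian algorithm. It either meets the budget and loses a factor $1+1/\varepsilon$ in the flow, or leaves flow at most $\mathrm{OPT}$ and exceeds the budget by a factor $1+\varepsilon$. It computes minimum cuts in which each arc is charged the smaller of its capacity and a multiple of its cost. We use the same auxiliary capacities, but what we need from them is the flow.

The corresponding problem for paths is the restricted shortest path problem. Hassin [14] gave a fully polynomial approximation scheme. Allowing error $1+\varepsilon$ in both criteria, Bernstein [4] obtained almost linear time in undirected graphs. For directed graphs, Ashvinkumar, Bernstein and Karczmarz [2] obtained $\tilde O(n^2)$ and $\tilde O(mn^{3/5})$ time for fixed $\varepsilon$. We need near-linear time in directed graphs, and we prove such a bound in Section 6.

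## 3 History of planar interdiction

Wollmer [26] and McMasters and Mustin [19] treated *st-planar* graphs, in which $s$ and $t$ lie on a common face. There a cut is a dual path with known endpoints, so interdiction is a restricted shortest path problem.

Phillips [22] gave pseudopolynomial algorithms and a fully polynomial approximation scheme for planar graphs with arbitrary $s$ and $t$. Zenklusen [28] gave pseudopolynomial algorithms for directed planar graphs that also allow vertex capacities and vertex deletions. These algorithms look for a closed dual walk separating $s$ from $t$, as ours do. They run a budgeted path computation from each of up to linearly many starting points. With many sources and sinks, the directed planar problem is strongly NP-hard [20].

The effect of deleting a single arc, its *vitality*, was studied by Ausiello et al. [3]. The effect of several deletions can be computed with dynamic data structures, exactly in undirected planar graphs [15] and approximately in directed ones [16], in $n^{\Omega(1)}$ time per operation.

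| Year | Restriction | Guarantee | Time | Reference |
|---|---|---|---|---|
| 1964 | $st$-planar, unit costs | exact | polynomial | Wollmer [26] |
| 1993 | planar | exact | pseudopolynomial | Phillips [22] |
| 1993 | planar | $1+\varepsilon$ in flow | fully polynomial | Phillips [22] |
| 2010 | directed planar | exact | pseudopolynomial | Zenklusen [28] |
| | directed planar, integer costs | exact | $O(Bn^{3/2}\log n)$ | Theorem 1.3 |
| | directed planar | $1+\varepsilon$ in flow and budget | $\varepsilon^{-O(1)}n\operatorname{polylog}n$ | Theorem 1.1 |

Table 1: Planar Interdiction Algorithms

### 3.1 Toward a near-linear algorithm

Fast planar cut algorithms rely on exchanging subpaths of two crossing shortest paths. With two criteria, such an exchange can push one path over budget. This leaves three difficulties.

1. **Winding.** The optimal dual cycle may spiral many times around $s$ before it unwinds. We measure winding by the amount of an auxiliary maximum flow that the cycle has crossed. In that measure the winding is bounded by a constant.
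2. **The starting point.** No vertex of the cycle is known. Separators give short directed paths, one of which the cycle meets, and we search from all vertices of such a path at once.
3. **Rounding.** A dynamic program that rounds after every edge needs a number of states proportional to the number of edges on the cycle. We round only $\varepsilon^{-O(1)}$ times. Between roundings we follow a nearly shortest path for a weighted sum of the criteria, with weights that correct the error accumulated so far.

## 4 Preliminaries

### 4.1 Graphs

We use the dart notation of [6]. Each arc $a$ has a forward dart, identified with $a$, and a reverse dart $rev(a)$. For a vertex set $S$, $\delta^+(S)$ is the set of darts leaving $S$. We call $S$ an *$st$-cut* if $s\in S$ and $t\notin S$. The *arcs of the cut* are the forward darts in $\delta^+(S)$.

Parallel arcs are allowed, and the input graph $G$ is assumed to be connected. The *size* of a graph is its number of vertices plus edges. A function on edges is extended to walks by summing with multiplicity. For a path $Q$, the subpath from $u$ to $v$ is $Q[u,v]$.

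### 4.2 Vectors

Vectors are compared coordinatewise, and $x\le1$ means that every coordinate of $x$ is at most $1$. We write $\|x\|$ for the $\ell_1$ norm, $\|x\|_2$ for the Euclidean norm, and $x^+$ for the coordinatewise positive part.

### 4.3 Planar graphs and flows

Fix an embedding of $G$, and identify the darts of $G$ with those of the dual $G^*$. By cycle-cut duality, a simple cycle of darts in $G^*$ is either a dart followed by its reverse or a set of the form $\delta^+(S)$.

An $st$-flow $f$ is extended to darts by $f[rev(a)]=-f[a]$. Its value is denoted $|f|$.

**Lemma 4.1.** *Let $f$ be an $st$-flow with $|f|>0$.*

1. *For every closed walk $W$ in $G^*$, $f[W]$ is an integer multiple of $|f|$.*
2. *If $f[W]>0$, then $W$ contains $\delta^+(S)$ for some $st$-cut $S$. Such a set of darts can be found in time linear in $W$.*
3. *For every $st$-cut $S$, the set $\delta^+(S)$ contains a simple dual cycle $C$ with $f[C]=|f|$.*

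*Proof.* By conservation, $f[\delta^+(S)]$ equals $|f|$ if $S$ is an $st$-cut, $-|f|$ if its complement is one, and $0$ otherwise. Parts 1 and 2 follow by decomposing $W$ into simple cycles. For Part 3, the darts of $\delta^+(S)$ enter and leave each dual vertex equally often, so they too decompose into simple cycles. The flows of these cycles sum to $|f|$, so one of them has flow $|f|$. □

Fix a root in $G^*$ and a walk from it to each dual vertex $v$. Let $\psi(v)$ be the flow of that walk. By Part 1, every $u$-to-$v$ walk $W$ in $G^*$ satisfies

$$f[W]\equiv\psi(v)-\psi(u)\pmod{|f|}.\tag{1}$$

We use the following published results.

**Theorem 4.2 (Borradaile and Klein [6]).** *A maximum $st$-flow and a minimum $st$-cut of a directed planar graph can be found in $O(n\log n)$ time.*

**Theorem 4.3 (Separators [18], [24, Lemma 2.3]).** *In a planar graph with $p$ vertices, one can find in linear time $O(\sqrt p)$ vertices whose removal leaves components with at most $2p/3$ vertices. Given a rooted spanning tree and nonnegative vertex weights, one can find in linear time three root paths of the tree whose removal leaves components of at most half the total weight.*

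**Theorem 4.4 (Distance Oracles [8]).** *A directed planar graph of size $p$ with nonnegative lengths has an exact distance oracle of size $p^{1+o(1)}$ with query time $\log^{2+o(1)}p$, constructible in polynomial time.*

### 4.4 Budgeted cuts and interdiction

In the *budgeted cut problem*, each arc has a nonempty list of options, each a vector in $\mathbf R^r_{\ge0}$. A *plan* is an $st$-cut together with one option for each arc of the cut. Its *load* is the sum of these options. We scale each coordinate so that its budget is $1$, and call a plan *feasible* if its load is at most $1$.

Consider an interdiction instance with capacities $c$ and costs $b$, and let $Z>0$. Give each arc $a$ the two options

$$(c(a)/Z,\;0)\quad\text{(keep)},\qquad(0,\;b(a)/B)\quad\text{(delete)}.\tag{2}$$

By the Max-Flow Min-Cut Theorem, a feasible plan exists if and only if $\mathrm{OPT}\le Z$. The arcs deleted by a plan of load $(x_1,x_2)$ form a set $F$ with $b(F)=x_2B$ and $\mathrm{val}(F)\le x_1Z$.

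## 5 The approximation algorithm

The algorithm for Theorem 1.2, which we call BudgetedCut, has three steps.

- Compute a maximum flow for auxiliary capacities, and use it to define an unrolled dual. (Unroll)
- Find short directed paths in the dual, one of which meets the cycle we seek. (Separate)
- From each such path, look for a walk that goes once around $s$ and returns to the path no later than where it left. (Search)

The last step relies on the Balancing Theorem, which we state in Section 5.3 and prove in Section 6.

### 5.1 Unroll

Give each arc the capacity $\min_o\|o\|$, where $o$ ranges over its options, and compute a maximum flow $f$.

If $|f|\le1$, a minimum cut with the options of least norm is a feasible plan, and we return it. A feasible plan gives a cut of capacity at most $r$, so if $|f|>r$ we report that none exists. From now on, $1<|f|\le r$.

The *choice graph* $H$ has the vertices of $G^*$. For each arc $a$ and each option $o$ of $a$, it has a copy $e$ of the dual dart $a$, with load $x(e)=o$. It also has one copy of $rev(a)$, with load $0$. Each edge inherits the flow of its dart. The graph $H$ is planar and strongly connected, has size $O(n)$, and satisfies

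$$f[e]\le\|x(e)\|\quad\text{for every edge }e.\tag{3}$$

By Lemma 4.1, a plan yields a simple cycle $C$ of $H$ with $f[C]=|f|$ and no greater load. Conversely, a closed walk of $H$ with positive flow yields a plan of no greater load.

**Lemma 5.1 (Bounded Winding).** *Let $C$ be a cycle of $H$ with $f[C]=|f|$ and $x(C)\le1$. Then every subwalk $W$ of $C$ has $-r\le f[W]\le r$, and $\sum_{e\in C}|f[e]|\le2r$.*

*Proof.* By (3), the positive values $f[e]$ on $C$ sum to at most $\|x(C)\|\le r$. Since $f[C]>0$, the negative values sum to at least $-r$. □

For a vertex set $U$ of $H$ and a vertex $q\in U$, define the *unrolled graph* $\tilde H(U,q)$ as follows. Its vertices are the pairs $(v,z)$ with

$$v\in U,\qquad z\equiv\psi(v)-\psi(q)\pmod{|f|},\qquad|z|\le r+1.$$

For each edge $e=uv$ of $H[U]$, it has an edge from $(u,z)$ to $(v,z+f[e])$ with load $x(e)$, whenever both pairs are vertices.

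This is a finite part of the universal cover of the dual, which Erickson [10] used to analyze planar maximum flow. Since $|f|>1$, its size is $O(r)$ times that of $H[U]$. By (1), a walk in $H[U]$ lifts to $\tilde H(U,q)$ as long as its running value of $z$ stays in $[-r-1,r+1]$.

### 5.2 Separate

Define the *length* of an edge $e$ of $H$ to be $\|x(e)\|+|f[e]|$. A cycle as in Lemma 5.1 has length at most $3r$. The next lemma adapts Thorup's decomposition [24] to cycles.

**Lemma 5.2.** *In $O(\varepsilon^{-1}n\log n)$ time, one can find pairs $(U,Q)$, where $U$ is a vertex set of $H$ and $Q$ is a directed path in $H[U]$ of length at most $\varepsilon$, such that*

1. *the graphs $H[U]$ have total size $O(\varepsilon^{-1}n\log n)$; and*
2. *every cycle of length at most $3r$ lies in $H[U]$ and meets $Q$ for some pair $(U,Q)$.*

*Proof.* Let $\alpha=3r$, and compute a shortest-path tree $T$ from any root. For $i\ge0$, *band* $i$ consists of the vertices whose distance from the root lies in $[i\alpha,(i+2)\alpha)$. Each vertex lies in at most two bands. The distances of the vertices of a cycle of length at most $\alpha$ differ by at most $\alpha$, so the cycle lies in one band.

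Process each nonempty band separately. Maintain a set $R$ of removed vertices that is closed under taking ancestors in $T$. Initially $R$ consists of the vertices at distance less than $i\alpha$.

Let $U$ be a connected component, ignoring directions, of the band minus $R$. The parent of every vertex of $U$ lies in $U$ or in $R$. Take $H[U]$ with the tree edges from $R$ to $U$, and contract $R$ to a root. The result is a planar graph with a rooted spanning tree. (If $R$ is empty, $U$ contains the root of $T$ and no contraction is needed.)

By Theorem 4.3, three root paths split $U$ into components with at most $|U|/2$ vertices each. Each of these paths meets $U$ in a directed path of $T$ of length less than $2\alpha$. Break each into at most $2\alpha/\varepsilon+1$ vertex-disjoint subpaths $Q$ of length at most $\varepsilon$, and output the pairs $(U,Q)$. Add the three paths to $R$ and recurse on the components.

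The recursion has depth $O(\log n)$, and the sets $U$ at one depth are disjoint. This gives the time bound and Part 1. A cycle in the band stays inside one component until one of its vertices is removed, which gives Part 2. □

### 5.3 Search

The following theorem does not require planarity.

**Theorem 5.3 (Balancing Theorem).** *Fix $r$. Let $K$ be a directed graph of size $m$ with edge loads $x(e)\in\mathbf R^r_{\ge0}$, let $\sigma_1,\dots,\sigma_p$ be distinct vertices, and let $0<\varepsilon\le1$. In $\varepsilon^{-O(r)}m\log^3m$ time, one can compute walks $W_v$ for some of the vertices $v$, such that*

1. *$W_v$ goes from some $\sigma_j$ to $v$ and has $x(W_v)\le1+\varepsilon$; and*
2. *if there is a $\sigma_i$-to-$v$ walk of load at most $1$, then $W_v$ is defined and starts at some $\sigma_j$ with $j\ge i$.*

*The walks are stored with pointers, and any one of them can be listed within the same time bound.*

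For each pair $(U,Q)$ of Lemma 5.2 we run the following procedure.

**Search$(U,Q)$**

1. Let $q_1,\dots,q_p$ be the vertices of $Q$ in order, and let $z_j=f[Q[q_1,q_j]]$.
2. Apply the Balancing Theorem to $\tilde H(U,q_1)$ with $\sigma_j=(q_j,z_j)$.
3. If for some $i$ the walk $W$ to $(q_i,z_i+|f|)$ starts at $\sigma_j$ with $j\ge i$, return the projection of $W$ to $H$ followed by $Q[q_i,q_j]$.

The pairs named in Steps 2 and 3 are vertices of the unrolled graph, because $|z_j|\le\varepsilon\le1$ and $|f|\le r$.

*Proof of Theorem 1.2.* A walk returned by Search is closed. Its flow is

$$(z_i+|f|-z_j)+(z_j-z_i)=|f|,$$

and its load is at most $1+2\varepsilon$. It therefore yields a plan of load at most $1+2\varepsilon$.

Now suppose that a feasible plan exists, and let $C$ be a corresponding cycle of $H$. By Lemmas 5.1 and 5.2, for some pair $(U,Q)$ the cycle lies in $H[U]$ and passes through some $q_i$. By Lemma 5.1, it lifts to a walk from $\sigma_i$ to $(q_i,z_i+|f|)$ of load at most $1$. The Balancing Theorem then ensures that Step 3 succeeds. So if every call fails, we may report that no feasible plan exists.

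The unrolled graphs have total size $O(\varepsilon^{-1}n\log n)$, which gives the time bound. Finally, replace $\varepsilon$ by $\varepsilon/2$. □

### 5.4 From budgeted cuts to interdiction

**Lemma 5.4.** *In $O(n\log^2n)$ time, one can find $\theta$ with $\theta\le\mathrm{OPT}\le n\theta$, together with an optimal solution if $\theta=0$.*

*Proof.* Among $0$ and the capacities, let $\theta$ be the least value for which some $st$-cut has the following property: its arcs of capacity greater than $\theta$ cost at most $B$ in total. Testing a value takes one minimum-cut computation, so binary search finds $\theta$ in the stated time.

Deleting those arcs leaves flow at most $n\theta$. Conversely, take an optimal solution and a minimum cut of what remains. Every undeleted arc of that cut has capacity at most $\mathrm{OPT}$, so $\theta\le\mathrm{OPT}$. □

*Proof of Theorem 1.1.* Assume $\theta>0$. Let $Z_i=(1+\varepsilon)^i\theta$ for $0\le i\le\lceil\log_{1+\varepsilon}n\rceil$. With the options (2) and $Z=Z_i$, BudgetedCut either certifies $\mathrm{OPT}>Z_i$ or gives a set $F$ with $b(F)\le(1+\varepsilon)B$ and $\mathrm{val}(F)\le(1+\varepsilon)Z_i$.

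It succeeds for the last index. Binary search finds an index $i$ at which it succeeds, such that either $i=0$ or it fails at $i-1$. In both cases $Z_i\le(1+\varepsilon)\mathrm{OPT}$. This takes $O(\log(\varepsilon^{-1}\log n))$ calls. Replace $\varepsilon$ by $\varepsilon/3$. □

**Remark.** Theorem 1.1 also holds when vertices other than $s$ and $t$ have capacities and deletion costs. In the manner of Khuller and Naor [17], replace each such vertex $v$ by a directed cycle bounding a new face, and give every arc of the cycle the two options of $v$. A simple dual cycle visits the new face at most once, so it pays for at most one of these arcs. Conversely, cutting $v$ itself blocks every path that cutting one of these arcs blocks.

## 6 Balancing Theorem

The proof has two parts. We first show how to compute approximate distances from every prefix of a list of sources, for a single length function (Lemma 6.1). We then call this routine $\varepsilon^{-O(r)}$ times in a dynamic program.

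The first part is a divide-and-conquer over the sources, of the kind Thorup [24] uses to connect vertices to a separator path. In the second part, the choice of weights is Blackwell's approachability strategy [5]. Handling large elements exactly and small ones by Lagrangian relaxation is also familiar from budgeted spanning trees [11, 12]. Here the dynamic program avoids the polynomial cost of guessing the large elements.

**Lemma 6.1 (Prefix Distances).** *Let $K$ be a directed graph of size $m$ with nonnegative lengths $L$. Let $u_1,\dots,u_p$ be distinct vertices, let $D_j(v)$ be the distance from $\{u_1,\dots,u_j\}$ to $v$, and let $0<\gamma\le\tau$.*

*In $O((\tau/\gamma)\,m\log^3m)$ time, one can compute $O((\tau/\gamma)\,m\log m)$ walks, each starting at some $u_i$, with the following property. Whenever $D_j(v)\le\tau$, one of the walks goes from some $u_i$ with $i\le j$ to $v$ and has length at most $D_j(v)+\gamma$.*

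*Proof.* Let $h=\lceil\log_2p\rceil+1$. To *round* a number, raise it to the next multiple of $\gamma/h$, and replace it by $\infty$ if the result exceeds $2\tau$.

We define rounded estimates $E_0(v)\ge E_1(v)\ge\dots\ge E_p(v)$. Each finite $E_j(v)$ has a *witness*: a walk from $\{u_1,\dots,u_j\}$ to $v$ of length at most $E_j(v)$. Set $E_0=\infty$, and obtain $E_p$ by running Dijkstra's algorithm and rounding.

Suppose that $E_i$ and $E_k$ are defined and $k-i\ge2$. Let $j=\lfloor(i+k)/2\rfloor$, and call $v$ *active* if $E_i(v)\ne E_k(v)$. For inactive $v$, set $E_j(v)=E_i(v)$, with the witness of $E_i(v)$. On the subgraph induced by the active vertices, run Dijkstra's algorithm. The initial label of $v$ is the least of

- $E_i(v)$;
- $0$, if $v\in\{u_1,\dots,u_j\}$;
- $E_i(w)+L(e)$, over the edges $e=wv$ with $w$ inactive.

Let $E_j(v)$ be the larger of $E_k(v)$ and the rounded final label. Then $E_i\ge E_j\ge E_k$, and the computation supplies the witnesses. Recurse on $(i,j)$ and then on $(j,k)$.

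*Accuracy.* Say that $E_j$ has error $\xi$ if $E_j(v)\le D_j(v)+\xi$ whenever $D_j(v)\le\tau$. The estimate $E_p$ has error $\gamma/h$. Suppose that $E_k$ has error $\xi\le\gamma-\gamma/h$. We claim that $E_j$ has error $\xi+\gamma/h$.

Let $D_j(v)\le\tau$, and take a shortest path realizing $D_j(v)$. Every vertex $w$ on it has $D_k(w)\le D_j(w)\le\tau$, so $E_k(w)\le D_j(w)+\xi$. This proves the claim if $v$ is inactive.

If $v$ is active, follow the path from its last inactive vertex $w$, for which $E_i(w)=E_k(w)$, or from its start if it has no inactive vertex. This shows that the final label of $v$ is at most $D_j(v)+\xi$. Rounding adds at most $\gamma/h$ and leaves the label at most $2\tau$. The claim follows.

The recursion has depth at most $h-1$, so every $E_j$ has error $\gamma$. We output the witness of $E_j(v)$ whenever $E_j(v)<E_{j-1}(v)$. These walks have the required property.

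*Time.* The estimates of a vertex are monotone in $j$ and take $O(h\tau/\gamma)$ distinct values. This bounds the number of output walks. It also shows that a vertex is active in $O(h\tau/\gamma)$ calls at each depth.

Each call passes to its children only their active vertices, with the estimates at their right endpoints. One global array holds the estimates at the left endpoint of the current interval. It is updated at the leaves of the recursion, which are visited from left to right. A call therefore takes $O(\log m)$ time per active vertex and per edge incident to one. Summing over the $h$ depths gives the bound. □

A witness is stored as its last edge and a pointer to a shorter walk. We can therefore record its starting vertex and its load in constant time when it is created.

### The dynamic program

Let

$$\eta=\frac1{\lceil66r/\varepsilon^2\rceil},\qquad\tau=\eta^3,\qquad\kappa=\frac{\eta\tau}{r}.$$

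A *state* is a vector $y\in[0,2]^r$ whose coordinates are multiples of $\kappa$. A *weight* is a vector $\mu\in\{\eta,2\eta,\dots,1\}^r$. The *rank* of a walk that starts at $\sigma_j$ is $j$.

We fill tables $A_0,A_1,\dots,A_{3r/\tau}$. An entry $A_\ell[v,y]$ is either empty or holds a walk from some $\sigma_j$ to $v$ of load at most $y$. Initially $A_0[\sigma_j,0]$ holds the empty walk at $\sigma_j$.

To *extend* $A_\ell[u,y]$ by a $u$-to-$v$ walk $W$, round $y+x(W)$ up to a vector $y'$ of multiples of $\kappa$. If $y'$ is a state, offer the concatenated walk to $A_{\ell+1}[v,y']$. Each entry keeps an offer of highest rank.

**Round $\ell$**

1. Extend every nonempty $A_\ell[u,y]$ by the empty walk and by each edge leaving $u$.
2. For each state $y$ and each weight $\mu$:
   - List the vertices $u$ with nonempty $A_\ell[u,y]$ in order of nonincreasing rank.
   - Apply Lemma 6.1 to this list, with $L(e)=\mu\cdot x(e)$ and $\gamma=\eta\tau$.
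   - For each walk $W$ produced, extend $A_\ell[u,y]$ by $W$, where $u$ is the start of $W$.

At the end, let $W_v$ be a walk of highest rank among the entries of the last table for $v$ with $y\le1+\varepsilon$.

*Proof of Theorem 5.3.* The numbers of rounds, states and weights are $\varepsilon^{-O(r)}$, and $\tau/\gamma=1/\eta$. This gives the time bound. Part 1 holds by construction.

For Part 2, let $P$ be a $\sigma_i$-to-$v$ walk with $x(P)\le1$. Split $P$ into segments by repeatedly taking a longest prefix whose load has norm at most $\tau$, and then the next edge. Each such pair of segments has norm greater than $\tau$, and $\|x(P)\|\le r$. So there are at most $2r/\tau+1\le3r/\tau$ segments. Add empty segments at the end to make exactly $3r/\tau$.

Let $v_\ell$ be the vertex reached after $\ell$ segments, and let $p_\ell$ be the load of those segments. We construct states $y_\ell$ satisfying the following.

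**Invariant 6.2.** *The entry $A_\ell[v_\ell,y_\ell]$ holds a walk of rank at least $i$, and the excess $\Delta_\ell=(y_\ell-p_\ell)^+$ satisfies $\|\Delta_\ell\|_2^2\le22\,\eta\tau\,\ell$.*

Since $22\eta\tau\cdot3r/\tau=66r\eta\le\varepsilon^2$, the bound on the excess implies $\Delta_\ell\le\varepsilon$ and $y_\ell\le1+\varepsilon\le2$. The invariant for the last table therefore proves Part 2.

The invariant holds with $y_0=0$. Assume that it holds for $\ell$, and let $S$ be the next segment. We choose an extension below, with resulting vector $y_{\ell+1}$, and set $g=y_{\ell+1}-y_\ell-x(S)$. Since $\Delta_{\ell+1}\le(\Delta_\ell+g)^+$,

$$\|\Delta_{\ell+1}\|_2^2\le\|\Delta_\ell\|_2^2+2\,\Delta_\ell\cdot g+\|g\|_2^2.\tag{4}$$

**Case 1: $S$ is a single edge or is empty.** Use the extension by $S$ in Step 1. Then $g$ is the rounding error, so $g\ge0$ and $\|g\|\le r\kappa=\eta\tau$. The last two terms of (4) total at most $3\eta\tau$.

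**Case 2: otherwise.** Here $\|x(S)\|\le\tau$. Choose a weight $\mu$ with $0\le\mu-\Delta_\ell\le\eta$, and consider Step 2 for $y_\ell$ and $\mu$.

Every vertex in the list up to and including $v_\ell$ has an entry of rank at least $i$. The distance from these vertices to $v_{\ell+1}$ is at most $\mu\cdot x(S)\le\tau$. So Lemma 6.1 produces a walk $W$ from one of them to $v_{\ell+1}$ with

$$\mu\cdot x(W)\le\mu\cdot x(S)+\eta\tau\le2\tau.$$

Use the extension by $W$, which has rank at least $i$. Then $g=x(W)-x(S)+\rho$, where the rounding error $\rho\ge0$ has $\|\rho\|\le\eta\tau$. Using $\Delta_\ell\le\mu\le1$, we obtain

$$\Delta_\ell\cdot g\;\le\;\mu\cdot x(W)-\Delta_\ell\cdot x(S)+\eta\tau\;\le\;(\mu-\Delta_\ell)\cdot x(S)+2\eta\tau\;\le\;3\eta\tau.$$

Since $\mu\ge\eta$, we have $\|x(W)\|\le2\tau/\eta$. Hence $\|g\|_2\le\|g\|\le4\tau/\eta$, and $\|g\|_2^2\le16\tau^2/\eta^2=16\eta\tau$. The last two terms of (4) total at most $22\eta\tau$.

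In both cases the bound on the excess holds for $\ell+1$. In particular $y_{\ell+1}$ is a state, so the offer is made, and $A_{\ell+1}[v_{\ell+1},y_{\ell+1}]$ has rank at least $i$. □

## 7 Exact interdiction

### 7.1 An exact algorithm

*Proof of Theorem 1.3, Part 1.* Compute $\theta$ as in Lemma 5.4, and assume $\theta>0$. Start with $Z=n\theta\ge\mathrm{OPT}$, and compute the flow $f$ of Section 5.1 for the options (2).

If $|f|\le1/2$, a minimum cut gives a plan of load at most $1/2$, so $\mathrm{OPT}\le Z/2$. In that case halve $Z$ and repeat. Since $Z\ge\mathrm{OPT}\ge\theta$ throughout, after $O(\log n)$ iterations we have $|f|>1/2$. The unrolled graphs, with $r=2$, then have $O(1)$ copies of each vertex.

An optimal solution corresponds to a cycle $C$ of $H$ with $f[C]=|f|$ and $x(C)\le1$, to which Lemma 5.1 applies.

Decompose $H$ recursively with the vertex separators of Theorem 4.3. For each set $U$ in the recursion and each vertex $q$ of its separator, consider the walks in $\tilde H(U,q)$ from $(q,0)$ to $(q,|f|)$ with deletion cost at most $B$. Find one of least kept capacity. This takes $B+1$ runs of Dijkstra's algorithm, one for each value of the cost spent.

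By Lemma 4.1, every walk found yields a solution that is no worse than the walk. The cycle $C$ is a candidate for the first separator that it meets. So the best walk found is optimal.

At recursion depth $j$, the graphs $H[U]$ have total size $O(n)$ and each separator has $O(\sqrt{(2/3)^jn})$ vertices. The total time is $O(Bn^{3/2}\log n)$. □

### 7.2 Triangles

The construction uses grids with position-dependent shortcuts, as Abboud and Dahlgaard [1] did for dynamic planar distances.

*Proof of Theorem 1.3, Part 2.* After shifting the weights, we are given integer matrices $w_1,w_2,w_3$ with entries in $[0,W]$. We must compute

$$w^*=\min_{a_1,a_2,a_3\in\{1,\dots,N\}}\;w_1(a_1,a_2)+w_2(a_2,a_3)+w_3(a_3,a_1).$$

Indices $p$ are taken modulo $3$. Set

$$\sigma=3W+1,\qquad Y=7\sigma N,\qquad M=35NY,\qquad(\beta_1,\beta_2,\beta_3)=(4,6,7).$$

The only solution of $4n_1+6n_2+7n_3=17$ in nonnegative integers is $n_1=n_2=n_3=1$.

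*The dual.* We build a directed plane graph $D$ from three stages. Stage $p$ has the vertices $(i,j)$ for $1\le i,j\le N+1$. There are three kinds of edges.

- *Grid edges* $(i,j)\to(i+1,j)$ and $(i,j+1)\to(i,j)$, of length $\beta_pY$.
- For $i,j\le N$, a *shortcut* $(i,j+1)\to(i+1,j)$, of length $w_p(i,j)+\sigma(i+j)$.
- For $a\le N$, a *connector* from $(N+1,a)$ in stage $p-1$ to $(a,N+1)$ in stage $p$, of length $a(\beta_{p-1}+\beta_p)Y-2\sigma a$.

Place the stages around a central face, with their corners $(N+1,N+1)$ on that face. The connectors are then nested, so the drawing is planar.

Each stage is acyclic. A curve from the central face to the outer face can be drawn so that it crosses only the connectors into stage $1$, all in the same direction. A simple closed curve winds at most once, so every simple directed cycle passes through each stage exactly once.

Suppose that such a cycle enters stage $p$ by connector $a_p$ and uses $n_p$ shortcuts there. It takes $2N+2-a_p-a_{p+1}$ steps in that stage, a shortcut counting as two. Its length is therefore

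$$34(N+1)Y-2Y\sum_pn_p\beta_p-2\sigma\sum_pa_p+(\text{total length of its shortcuts}).\tag{5}$$

Now subdivide every edge into pieces of integer length at most $Y$. Insert into each shortcut of stage $p$ a further $\beta_p$ *gates*, which are edges of length $M$. The result has $O(N^2)$ edges.

*The primal.* Let $G$ be the planar dual of this graph. Each edge of $D$ becomes an arc whose capacity is the length of the edge, directed so that its dual dart is that edge. Beside each arc add $18$ arcs of capacity $M$ in the opposite direction. Let $s$ and $t$ be the central and outer faces, named so that the directed cycles of $D$ are $st$-cuts. All costs are $1$, and $B=17$.

By duality, $\mathrm{OPT}$ is the least remaining capacity of a cut given by a simple dual cycle, after at most $17$ deletions. For this to be below $M$, the cycle must be directed in $D$, and all its gates must be deleted. Let $g=\sum_pn_p\beta_p\le17$ be its number of gates.

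If $g\le16$, the other deletions save at most $(17-g)Y$. By (5), the remaining capacity is at least

$$34(N+1)Y-(17+g)Y-6\sigma N\;\ge\;34NY+\sigma N\;>\;34NY+3W.$$

If $g=17$, the cycle uses exactly one shortcut $(i_p,j_p)$ in each stage, and necessarily $i_p\ge a_p$ and $j_p\ge a_{p+1}$. By (5), the remaining capacity is

$$34NY+\sum_pw_p(i_p,j_p)+\sigma\sum_p\big((i_p-a_p)+(j_p-a_{p+1})\big).$$

The last sum is zero exactly when $(i_p,j_p)=(a_p,a_{p+1})$ for all $p$, and this is attainable for every triple $a_1,a_2,a_3$. Otherwise it contributes at least $\sigma>3W$. Hence $\mathrm{OPT}=34NY+w^*$.

For the second statement, let $\omega\in[0,3W]$ be the threshold. Exchange the capacities and the costs, and set the budget to $34NY+\omega$. The two options in (2) are symmetric, so the new optimum is at most $17$ if and only if $w^*\le\omega$. Flow values are now integers, so an approximation factor below $18/17$ decides this. □

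### 7.3 Evaluating an attack

*Proof of Theorem 1.4.* Let $\lambda$ be the maximum flow value, and assume $\lambda>0$. Truncate all capacities, including those in queries, at $\lambda$. This changes no maximum flow value that is at most $\lambda$.

Let $f$ be a maximum flow, and let reverse darts have capacity $0$. Give each dual dart $d$ the length $L(d)=2c(d)-f[d]$. Then $L(d)\ge|f[d]|$. Put $\Lambda=(2k+1)\lambda$.

*The data structure.* Form the graph whose vertices are the pairs $(v,z)$, where $v$ is a dual vertex, $z\equiv\psi(v)\pmod\lambda$, and $z$ is taken modulo $(4k+3)\lambda$. Each dual dart $d=uv$ gives edges from $(u,z)$ to $(v,z+f[d])$ of length $L(d)$.

The dual lies in the annulus obtained by removing $s$ and $t$ from the sphere, and $f[W]/\lambda$ is the winding number of a closed walk $W$. So the new graph embeds in the $(4k+3)$-fold cover of the annulus. That cover is again an annulus, so the graph is planar. Its size is $O(kn)$. Store the oracle of Theorem 4.4 for it.

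Let $u$ and $v$ be dual vertices, and let $\zeta\in[-\Lambda,\Lambda]$ be congruent to $\psi(v)-\psi(u)$ modulo $\lambda$. Query the distance $L^*$ from $(u,\psi(u))$ to $(v,\psi(u)+\zeta)$.

If $L^*\le\Lambda$, the shortest walk has flow in $[-\Lambda,\Lambda]$. This flow is congruent to $\zeta$ modulo $(4k+3)\lambda>2\Lambda$, so it equals $\zeta$. Thus $g(u,v,\zeta)=(L^*+\zeta)/2$ is the least capacity of a $u$-to-$v$ walk with flow $\zeta$. If $L^*>\Lambda$, set $g(u,v,\zeta)=\infty$.

*Queries.* Let $c'\le c$ be the new capacities. Compute $g$ from the dual head of each changed arc to the dual tail of each changed arc, for all $\zeta$. This takes $O(k^3)$ oracle queries.

For each changed arc $a$, build a graph on the pairs $(a',z)$, where $a'$ is a changed arc, $|z|\le\Lambda$, and $z$ is congruent modulo $\lambda$ to the flow of a walk from the dual tail of $a$ to that of $a'$. Join $(a',z)$ to $(a'',z+f[a']+\zeta)$ by an edge of length

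$$c'(a')+g\big(head_{G^*}(a'),\,tail_{G^*}(a''),\,\zeta\big).$$

This graph has $O(k^2)$ vertices, so the distance from $(a,0)$ to $(a,\lambda)$ can be found in $O(k^4)$ time. Return the least of these distances and $\lambda$.

Each path found represents a closed dual walk with flow $\lambda$ whose $c'$-capacity is at most the length of the path. By Lemma 4.1, and because the new maximum flow value is at most $\lambda$, the answer is at least that value.

Conversely, let $C$ be a simple dual cycle that is a minimum $st$-cut for $c'$. If $C$ contains no changed arc, the new value is $\lambda$. Otherwise $c(C)\le c'(C)+k\lambda\le(k+1)\lambda$, so $L(C)=2c(C)-\lambda\le\Lambda$. Every subwalk of $C$ therefore has length at most $\Lambda$ and flow in $[-\Lambda,\Lambda]$. Splitting $C$ at its changed arcs gives a path of length at most $c'(C)$ in one of the query graphs. □

## 8 Closing Remarks

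We have used the maximum-flow algorithm of [6] as a black box and have not improved its running time. The exponent of $1/\varepsilon$ in our scheme is large, and we have not tried to optimize it or the logarithmic factors. Can interdiction be approximated in $O(n\log n)$ time for fixed $\varepsilon$?

Our methods are limited to one source and one sink. With many terminals, a cut can consist of many dual cycles, and the exact problem is strongly NP-hard [20]. We do not know whether it has an approximation scheme with error $1+\varepsilon$ in both the flow and the budget.
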